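# Minimax Estimation and Hypothesis Tests for a Mean Curve When the Visits Thin Out, by Reproducing Kernel Hilbert Space Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** In many longitudinal studies, visits are frequent at first, become rare later, and for some subjects stop. We determine, up to constant factors, how accurately the mean curve can be estimated and tested from such data. The visit times are independent of each other and of the outcomes. Each subject has its own visit intensity, which is within a constant factor of a nonincreasing function and may vanish. The mean lies in a known ball of smoothness $\alpha>1/2$, and the within-subject covariance is dominated by a known Sobolev kernel of order $s>1/2$. For every sample size, the minimax pointwise risk away from time zero, and the minimax integrated risk over a Hölder–Zygmund ball, are explicit integrals of one information function. If $\alpha>1$ and $\alpha\ge s$, the same function gives the minimax separation for testing the equality of two mean curves and for testing a polynomial mean. The optimal procedures use neither the intensities nor the true covariance. As an application, suppose that $\alpha\ge s-1/2$ and that a fraction $S(x)$ of the subjects remains at time $x\in[0,1]$. With enough visits, root-$n$ estimation of the curve is possible if and only if $\int_0^1(1-x)^{2s-1}S(x)^{-1}dx<\infty$.

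**Keywords:** dropout; functional data; hypothesis testing; mean curve estimation; minimax rate; reproducing kernel Hilbert space

**MSC:** 62G08; 62G10; 62C20

## 1. Introduction

Estimating and comparing mean curves are basic tasks of functional data analysis [1], and their difficulty is well understood when the observations are spread evenly over time. Ref. [2] found the minimax rate $(nm)^{-2\alpha/(2\alpha+1)}+n^{-1}$ for $n$ curves of smoothness $\alpha$, each observed at $m$ random times. Refs. [3,4] studied how to weight subjects with different numbers of observations, and Ref. [5] gave upper and lower bounds for spectral regularization with such weights. Ref. [6] studied optimal estimation and goodness-of-fit testing with sparse visits, and Ref. [7] obtained a minimax separation rate for sparse data. The optimality results in these works concern a common density of visit times that is bounded away from zero. In that setting, with few visits per subject, using the within-subject correlation affects only the constant in the variance [8,9].

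Xiong et al. [10] drew attention to a different kind of data, common in medical follow-up, in which the visits thin out as the study proceeds. They proposed a reproducing kernel Hilbert space (RKHS) estimator, a two-sample test and a subspace test. Their simulations show that standard smoothers perform poorly where the visits are sparse. Their limit theory, however, requires all gaps between visits to tend to zero. It leaves open how much accuracy the thinning must cost, and which procedures lose no more than that.

Parts of this question have been studied in other models. For independent observations, Refs. [11,12] obtained local rates under degenerate or uneven designs, and Ref. [13] obtained local rates for testing a density. Ref. [14] treated partially observed curves by averaging those available at each time. Refs. [15,16] estimated the mean from increments or derivatives in order to remove the bias of selective missingness. Ref. [17] studied a Gauss–Markov model with outcome-dependent dropout. To our knowledge, the nonparametric minimax risk is not known when the observations are correlated within subjects and each subject's visits thin out in their own way.

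In this paper, we find this risk for visit times that are independent of the outcomes. Let $\lambda_i$ be the nonincreasing visit intensity of subject $i$, and let $\beta=s-1/2$ be the smoothness of the subject-specific curves. The answer depends on the design only through

$$I(x,h)=\sum_{i=1}^n\min\{h\lambda_i(x),\,h^{-2\beta}\}. \tag{1}$$

For $\alpha>1/2$ and $t$ bounded away from zero, the minimax squared error at $t$ is of the order

$$R(t)=\int_0^t\frac{1}{h^{-2\alpha}+I(t-h,h)}\,\frac{dh}{h}. \tag{2}$$

The minimax integrated risk over a Hölder–Zygmund ball is of the order $\int_0^1R(t)dt$. For $\alpha>1$ and $\alpha\ge s$, a companion formula solves both testing problems of [10]. No lower bound or rate of decay is imposed on the intensities.

The formulas have two notable consequences. First, subjects who left the study long before $t$ can improve the *rate* at $t$. Root-$n$ estimation can be possible even at the end of a study that no subject completes, where local smoothers are slower by a power of $n$. Second, thinning can harm testing before it harms estimation.

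Several of our tools are known. Splines with subject-specific curves appear in [18], and the minimaxity of regularized and linear estimators of a functional in [19,20]. Our upper bounds telescope over scales, as in multilevel Monte Carlo [21], and the testing lower bound uses the mixture method of [22]. What is new is the matching bounds for all thinning intensities, and their attainment when the intensities are unknown.

Section 2 treats estimation and Section 3 treats testing. Section 4 works out the rates under dropout. Section 5 discusses the limits of the results, and Appendix A contains the proofs.

## 2. Mean Curve Estimation via RKHS

Subject $i$ has $m_i$ planned visits. Each visit is either missed or takes place at a time $t_{ij}\in[0,1]$, and we treat "missed" as an additional value of $t_{ij}$. At the visits that take place, we observe

$$Y_{ij}=\mu(t_{ij})+X_i(t_{ij})+\epsilon_{ij},\qquad i=1,\dots,n. \tag{3}$$

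Sums over $j$ run over these visits. Let $N_i$ be their counting measure, and let $\Lambda_i=EN_i$.

Write $\|\cdot\|$ for the $L_2[0,1]$ norm. Let $\mathbb H^q$ be the Sobolev space of order $q\geq0$ on $[0,1]$, with norm $\|\cdot\|_q$. For $q>1/2$, it has a bounded reproducing kernel $K_q$. Let $\mathbb B^a=B^a_{\infty,\infty}[0,1]$ be the Hölder–Zygmund space, with norm $|\cdot|_a$. This is the usual Hölder space when $a$ is not an integer.

Throughout, we fix $\alpha>1/2$ and $s>1/2$, and put $r=\alpha+1/2$ and $\beta=s-1/2$. The mean belongs to the unit ball $\mathcal W$ of $\mathbb H^r$ or to the unit ball $\mathcal C$ of $\mathbb B^\alpha$. We use the following conditions.

**(C1).** All the $t_{ij}$, $X_i$ and $\epsilon_{ij}$ are mutually independent, $E\epsilon_{ij}=0$ and $E\epsilon_{ij}^2\le1$.

**(C2).** The $X_i$ are i.i.d. measurable processes with mean zero, and $K_s(x,y)-\mathrm{Cov}[X_1(x),X_1(y)]$ is nonnegative definite.

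**(C3).** Each $\Lambda_i$ has a density $p_i$ with $\lambda_i\le p_i\le\kappa\lambda_i$ on $(0,1]$, where $\lambda_i\ge0$ is nonincreasing.

Condition (C2) holds if $E\|X_1\|_s^2\le1$. After rescaling, it also holds for Brownian motion with $s=1$ and for integrated Brownian motion with $s=2$. Replacing the bounds $1$ by other fixed numbers changes only the constants below. Condition (C3) allows unequal $m_i$, a different rate of decay for each subject, and dropout.

The constants in $\lesssim$ and $\asymp$ depend only on $\alpha,s,\kappa$ and, where they appear, $t_0,\delta,d_0,\gamma$. They do not depend on $n$, the $m_i$ or the $\lambda_i$. For a class $\mathcal F$ of means, define

$$\mathcal R_t(\mathcal F)=\inf_{\tilde\mu}\sup E[\tilde\mu(t)-\mu(t)]^2,\qquad \mathcal R(\mathcal F)=\inf_{\tilde\mu}\sup E\|\tilde\mu-\mu\|^2 .$$

The suprema are over $\mu\in\mathcal F$ and all laws of $X_i$ and $\epsilon_{ij}$ satisfying (C1) and (C2). The infima are over all estimators, including those that know the laws of the visit times.

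Let $\Sigma_i=(K_s(t_{ij},t_{ij'}))_{j,j'}+\mathrm{Id}$. For weights $w=(w_{ij})$, the mean squared error of $\sum w_{ij}Y_{ij}$, given the times, is at most

$$V(w)=\sup_{f\in\mathcal F}\Big[f(t)-\sum_{i,j}w_{ij}f(t_{ij})\Big]^2+\sum_iw_i'\Sigma_iw_i. \tag{4}$$

Let $\hat\mu_{\mathcal F}(t)$ be the linear estimator whose weights minimize this strictly convex function. The weights depend on the design only through the observed times. For $\mathcal F=\mathcal W$, the estimator is the $f$-component of the two-level smoothing spline

$$\arg\min_{f,g_1,\dots,g_n}\Big\{\sum_{i,j}[Y_{ij}-f(t_{ij})-g_i(t_{ij})]^2+\|f\|_r^2+\sum_i\|g_i\|_s^2\Big\}. \tag{5}$$

Indeed, both problems give the weights $(\mathbf K+\Sigma)^{-1}\mathbf k$. Here $\mathbf K$ is the Gram matrix of $K_r$ at the pooled times, $\mathbf k=(K_r(t,t_{ij}))$, and $\Sigma=\mathrm{diag}(\Sigma_i)$. The smoothing parameters in (5) do not change with the design.

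For a finite measure $M$, put

$$\|f\|_M^2=\min_{g\in\mathbb H^s}\Big\{\|g\|_s^2+\int(f-g)^2dM\Big\}. \tag{6}$$

Let $K_\Lambda$ be the reproducing kernel of $\mathbb H^r$ under the squared norm $\mathcal E(f)=\|f\|_r^2+\sum_i\|f\|_{\Lambda_i}^2$. The following preliminary result is of a classical type for fixed times [19,20]. It shows that random times with unknown laws cost only a constant factor.

**Theorem 1.** *Assume (C1) and (C2). For arbitrary $\Lambda_i$ and every $t\in[0,1]$, we have $\mathcal R_t(\mathcal W)\asymp K_\Lambda(t,t)$. The spline (5) attains this order.*

Our first main result evaluates the risk when the visits thin out.

**Theorem 2.** *Assume (C1)–(C3), and define $R(t)$ by (1) and (2).*

*(i) Fix $t_0\in(0,1]$. For $\mathcal F=\mathcal W$ or $\mathcal C$, uniformly in $t\in[t_0,1]$,*

$$\mathcal R_t(\mathcal F)\asymp R(t),$$

*and $\hat\mu_{\mathcal F}(t)$ attains this order.*

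*(ii) The estimator $\hat\mu_{\mathcal C}$ attains the order of the minimax integrated risk, which is*

$$\mathcal R(\mathcal C)\asymp\int_0^1R(t)\,dt=\int_0^1\!\int_0^{1-h}\frac{dx}{h^{-2\alpha}+I(x,h)}\,\frac{dh}{h}.$$

To interpret (2), write $\mu(t)$ as a coarse extrapolation from the past plus one correction for each scale $h$. A correction is a contrast that annihilates polynomials and uses visits at a distance of about $h$ before $t$. Subject $i$ measures it with variance of order $\{h\lambda_i(t-h)\}^{-1}+h^{2\beta}$, so the total precision is of order $I(t-h,h)$. The correction itself has size at most of order $h^\alpha$, and (2) adds the smaller of the two costs over all scales.

When $\lambda_i\equiv m\geq1$, part (ii) gives the rate found in [2].

## 3. Hypothesis Tests for Mean Curves

For a design satisfying (C3), let $\eta$ be the positive solution of

$$\eta=\int_0^1\!\int_0^{1-h}\frac{dx}{h^{-2\alpha}+\eta\,I(x,h)^2/h}\,\frac{dh}{h}. \tag{7}$$

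The right side is positive, continuous, nonincreasing in $\eta$ and at most $1/(2\alpha)$. Hence the solution exists, is unique, and is less than $1$.

### 3.1. Test the Equality of Two Mean Curves

Consider two independent samples from (3), with means $\mu_1,\mu_2\in\mathcal C$. Their designs and covariances may differ. Put $\Delta=\mu_1-\mu_2$. We test $H_0:\Delta=0$.

Divide all the subjects into two disjoint groups. For $k=1,2$, consider a linear estimator $\hat\Delta_k=\sum e_{ij}Y_{ij}$ based on group $k$, with $e_{ij}\in L_2[0,1]$. Let $b_k$ be the supremum, over the admissible means, of the $L_2$ norm of its bias given the times. Its conditional covariance operator is dominated by

$$\Gamma_k=\sum_{i\text{ in group }k}\ \sum_{j,j'}(\Sigma_i)_{jj'}\,e_{ij}\otimes e_{ij'}.$$

Define the cost of the pair as

$$b_1^2+b_2^2+\|\Gamma_1\|_{op}+\|\Gamma_2\|_{op}+\{\mathrm{tr}(\Gamma_1\Gamma_2)\}^{1/2}. \tag{8}$$

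This cost can be evaluated from the observed times alone. Its infimum is positive, since some nonzero smooth function vanishes at all these times. From a fixed countable dense family of divisions and coefficients, take the first pair whose cost $\hat\eta$ is less than twice the infimum. At level $\delta\in(0,1/2)$, we reject $H_0$ when

$$T_n=\langle\hat\Delta_1,\hat\Delta_2\rangle>(3/\delta)^{1/2}\,\hat\eta. \tag{9}$$

**Theorem 3.** *Assume (C1) and (C2) for both samples.*

*(i) For every design, the test (9) has level at most $\delta$ conditionally on the times.*

*Assume further that (C3) holds for both samples, that $\alpha>1$ and that $\alpha\ge s$. Let $\eta_1,\eta_2$ solve (7) for the two designs, and put $\eta=\max(\eta_1,\eta_2)$. There are constants $c_\delta,C_\delta>0$ with the following properties.*

*(ii) The test has power at least $1-\delta$ whenever $\|\Delta\|^2\ge C_\delta\eta$.*

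*(iii) For every test, the sum of the worst-case errors under $H_0$ and under $\|\Delta\|^2\ge c_\delta\eta$ is at least $1-\delta$. This holds even for Gaussian data with known covariance and known intensities.*

### 3.2. Test Mean Curve in Some Subspace

Now take one sample with $\mu\in\mathcal C$. Let $\Pi$ be the $L_2$ projection onto the polynomials of degree at most $d_0$. Put $\Delta=\mu-\Pi\mu$, and define the test of $H_0:\Delta=0$ by (8) and (9).

**Theorem 4.** *Under (C1) and (C2), this test has conditional level at most $\delta$. If also (C3) holds, $\alpha>1$ and $\alpha\ge s$, then conclusions (ii) and (iii) of Theorem 3 hold with $\eta$ given by (7).*

## 4. Analysis of Studies with Dropout

Let $S:[0,1]\to[0,1]$ be nonincreasing. Each subject has $m\geq1$ planned times, drawn uniformly from $[0,1]$. Subject $i$ attends at time $x$ only if $nS(x)\ge i$. Thus $\lfloor nS(x)\rfloor$ subjects remain at time $x$, and

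$$I(x,h)=\lfloor nS(x)\rfloor\min(mh,h^{-2\beta}).$$

**Corollary 1.** *Assume (C1) and (C2) for this design.*

*(i) Let $\alpha\ge\beta$. There is a sequence $m=m_n$ for which $\mathcal R(\mathcal C)=O(1/n)$ if and only if*

$$\int_0^1\frac{(1-x)^{2\beta}}{S(x)}\,dx<\infty. \tag{10}$$

*(ii) Let $\alpha>1$, $\alpha\ge s$ and $S(x)=(1-x)^\gamma$. Suppose that $\gamma>0$ differs from $2\beta$, $2\beta+1$, $(2\alpha+1)/(2\alpha)$ and $(2\alpha+1)/(4\alpha)$. Put*

$$e_{n,m}=(nm)^{-\frac{2\alpha+1}{2\alpha+1+\gamma}}+n^{-\frac{2\alpha+1}{2\alpha-2\beta+\gamma}}.$$

*Then*

$$\begin{aligned}
\mathcal R_1(\mathcal C)&\asymp n^{-1}+(nm)^{-\frac{2\alpha}{2\alpha+1+\gamma}}+n^{-\frac{2\alpha}{2\alpha-2\beta+\gamma}},\\
\mathcal R(\mathcal C)&\asymp n^{-1}+(nm)^{-\frac{2\alpha}{2\alpha+1}}+e_{n,m},\\
\eta&\asymp n^{-1}+(nm)^{-\frac{4\alpha}{4\alpha+1}}+e_{n,m}.
\end{aligned}$$

Averaging the curves still under observation gives a variance proportional to $1/\lfloor nS(x)\rfloor$. That method needs $\int_0^11/S<\infty$, which already fails for uniform dropout. In contrast, (10) holds for every $\gamma<2\beta+1$.

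The gap at $t=1$ is polynomial. At most $nh^\gamma$ subjects are seen in $[1-h,1]$. Taking $\mu$ constant and the $X_i$ to be Gaussian random intercepts shows that any estimator using only this window has risk $\gtrsim\min\{1,(nh^\gamma)^{-1}\}$. A local smoother whose worst-case squared bias is of order $h^{2\alpha}$ therefore cannot beat $n^{-2\alpha/(2\alpha+\gamma)}$, however large $m$ is.

Table 1 gives the exponents for twice differentiable curves. Under uniform dropout ($\gamma=1$) with $m=1$, integrated estimation keeps its usual exponent $4/5$, but the testing exponent falls from $8/9$ to $5/6$.

**Table 1.** Exponents $a$ in the rate $n^{-a}$ for $\alpha=s=2$. The last column is the limit for local smoothers at $t=1$, and the other columns follow from Corollary 1.

| $\gamma$ | $\mathcal R(\mathcal C)$, $m=1$ | $\eta$, $m=1$ | $\mathcal R(\mathcal C)$ and $\eta$, $m=n$ | $\mathcal R_1(\mathcal C)$, $m=n$ | Local smoother |
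|---|---|---|---|---|---|
| 1/2 | 4/5 | 8/9 | 1 | 1 | 8/9 |
| 1 | 4/5 | 5/6 | 1 | 1 | 4/5 |
| 2 | 5/7 | 5/7 | 1 | 1 | 2/3 |
| 5 | 1/2 | 1/2 | 5/6 | 2/3 | 4/9 |

## 5. Concluding Remarks

Under the stated conditions, the function (1) determines the difficulty of pointwise estimation, integrated estimation and testing. It shows that the within-subject correlation can change the rate of convergence when the visits thin out, and that the optimal rates are attainable without knowing how they thin out.

The results have several limits. They determine orders and not exact constants. The smoothness indices and the bounds on the mean and covariance are taken as known. The test (9) is defined by an optimization for which we give no efficient algorithm. Fixed schedules and staggered entry are covered by Theorem 1 and by the level statements, but not by the explicit formulas. Visits that depend on the outcomes are not covered.

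## Appendix A

Fix an integer $d\ge\max(r,s,d_0)$, with $d_0=0$ except in Theorem 4. Let $\mathcal P$ denote the polynomials of degree at most $d$. The letter $Q$ denotes a dyadic subinterval of $[0,1]$, and $|Q|$ its length. We use four standard facts [23,24].

**(F1).** The embeddings $\mathbb H^q\subset\mathbb B^{q-1/2}$ for $q>1/2$, and $\mathbb B^\alpha\subset\mathbb H^q$ for $q<\alpha$, are continuous.

**(F2).** For $0<a\le d$ and every interval $J\subset[0,1]$, $\inf_{P\in\mathcal P}\sup_J|f-P|\lesssim|J|^a|f|_a$.

**(F3).** $\sum_Q|Q|^{-2s}\inf_{P\in\mathcal P}\int_Q(g-P)^2\lesssim\|g\|_s^2$.

**(F4).** Let $\psi$ be a sufficiently smooth Daubechies wavelet, supported in $[0,L]$ and orthogonal to $\mathcal P$. Put $\psi_\nu(x)=\psi((x-x_\nu)/h_\nu)$, where $h_\nu$ is dyadic, $x_\nu$ is a positive multiple of $h_\nu$, and $x_\nu+Lh_\nu\le1$. These functions are orthogonal and $\|\psi_\nu\|^2=h_\nu$. Finite sums satisfy $|\sum\theta_\nu\psi_\nu|_\alpha\lesssim\max h_\nu^{-\alpha}|\theta_\nu|$ and

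$$\Big\|\sum\theta_\nu\psi_\nu\Big\|_q^2\lesssim\sum\theta_\nu^2h_\nu^{1-2q},\qquad q=0,s,r. \tag{A1}$$

Since the visits are independent, functions $w_i$ with values in a Hilbert space satisfy

$$E\Big\|\sum_i\int w_i\,d(N_i-\Lambda_i)\Big\|^2\le\sum_i\int\|w_i\|^2d\Lambda_i. \tag{A2}$$

All lower bounds use the Gaussian submodel with $\mathrm{Cov}\,X_1=K_s$ and $\epsilon_{ij}\sim N(0,1)$. Let $\mathbf f_i=(f(t_{ij}))_j$. The ridge regression identity gives $\mathbf f_i'\Sigma_i^{-1}\mathbf f_i=\|f\|_{N_i}^2$. Inserting the minimizer for $\Lambda_i$ in (6) gives $E\|f\|_{N_i}^2\le\|f\|_{\Lambda_i}^2$. Hence two means that differ by $f$ have Kullback–Leibler divergence

$$\mathrm{KL}\le\tfrac12\sum_i\|f\|_{\Lambda_i}^2. \tag{A3}$$

**Lemma A1.** *Let $\mathcal F=\mathcal W$ or $\mathcal C$. For any deterministic $w_i\in L_2(\Lambda_i)$, the worst-case risk of $\hat\mu_{\mathcal F}(t)$ is at most a constant times*

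$$V_\Lambda=\sup_{f\in\mathcal F}\Big[f(t)-\sum_i\int w_if\,d\Lambda_i\Big]^2+\sum_i\sup_{\|g\|_s\le1}\Big(\int w_ig\,d\Lambda_i\Big)^2+\sum_i\int w_i^2d\Lambda_i .$$

**Proof.** The risk is at most $EV(w)$ with $w_{ij}=w_i(t_{ij})$. By (F1), $\mathcal F$ is bounded in $\mathbb H^q$ for some $q>1/2$. Apply (A2) to $x\mapsto w_i(x)K_q(x,\cdot)$ to obtain

$$E\sup_{f\in\mathcal F}\Big[\sum_i\int w_if\,d(N_i-\Lambda_i)\Big]^2\lesssim\sum_i\int w_i^2d\Lambda_i.$$

The second term of (4) is the sum over $i$ of $\|\int w_i(x)K_s(x,\cdot)\,dN_i(x)\|_s^2+\int w_i^2dN_i$. Applying (A2) to each subject completes the proof. □

**Lemma A2.** *Assume (C3). Let $\{\psi_\nu\}$ be any finite family satisfying (A1), with $\psi_\nu$ vanishing to the left of $x_\nu\in(0,1)$. Put $I_\nu=I(x_\nu,h_\nu)$ and $\mathcal U_i=\{\nu:h_\nu\lambda_i(x_\nu)\le h_\nu^{-2\beta}\}$. For $f=\sum\theta_\nu\psi_\nu$ and $g_i=\sum_{\nu\notin\mathcal U_i}\theta_\nu\psi_\nu$,*

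$$\sum_i\|f\|_{\Lambda_i}^2\le\sum_i\Big\{\|g_i\|_s^2+\int(f-g_i)^2d\Lambda_i\Big\}\lesssim\sum_\nu\theta_\nu^2I_\nu .$$

**Proof.** By (A1), $\|g_i\|_s^2\lesssim\sum_{\nu\notin\mathcal U_i}\theta_\nu^2h_\nu^{-2\beta}$. On the set $\{\lambda_i>z\}$, only the $\psi_\nu$ with $\lambda_i(x_\nu)>z$ can be nonzero. Thus (A1) with $q=0$ gives

$$\int(f-g_i)^2d\Lambda_i\le\kappa\int_0^\infty\!\int_{\lambda_i>z}(f-g_i)^2dx\,dz\lesssim\sum_{\nu\in\mathcal U_i}\theta_\nu^2h_\nu\lambda_i(x_\nu).$$

Add the two bounds and sum over $i$. □

Define

$$v(x,h)=\{h^{-2\alpha}+I(x,h)\}^{-1},\qquad u(x,h)=\{h^{-2\alpha}+\eta I(x,h)^2/h\}^{-1}.$$

Both functions are nondecreasing in $x$, and both change by a bounded factor when $h$ does. Let $b_Q$ be the midpoint of $Q$ if its right endpoint is $1$, and its right endpoint otherwise.

**Lemma A3.** *Let $F=u$ or $v$, and $\bar F=\int_0^1\int_0^{1-h}F(x,h)\,dx\,dh/h$. With $\nu$ ranging over the wavelets in (F4),*

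$$\sum_Q|Q|F(b_Q,|Q|)\lesssim\bar F,\qquad\sum_\nu h_\nu F(x_\nu,h_\nu)\asymp\bar F.$$

**Proof.** For $|Q|=h$, consider the rectangle $[b_Q,b_Q+h/4]\times[h/8,h/4]$. These rectangles lie in the domain of integration and have disjoint interiors. On each of them, $F\gtrsim F(b_Q,h)$. This proves the first bound, and the same argument bounds the second sum from above.

Conversely, take a dyadic $H\le1/2$ and put $h=2^{-p}H$, where $p$ is fixed with $2^p\ge L$. The scales in $[H,2H]$ contribute to $\bar F$ at most a constant times

$$\int_0^{1-H}F(x,h)\,dx\le\sum_{k=1}^{(1-H)/h}hF(kh,h).$$

Each pair $(kh,h)$ indexes a wavelet in (F4). Now sum over $H$. □

**Proof of Theorem 1.** Let $k=K_\Lambda(t,\cdot)$. Let $g_i$ attain (6) for $f=k$ and $M=\Lambda_i$, and put $w_i=k-g_i$. The normal equations state that $\int w_ig\,d\Lambda_i=\langle g_i,g\rangle_s$ for all $g\in\mathbb H^s$. It follows that the bilinear form of $\|\cdot\|_{\Lambda_i}^2$ at $(k,f)$ equals $\int w_if\,d\Lambda_i$. The reproducing property therefore reads

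$$f(t)=\langle k,f\rangle_r+\sum_i\int w_if\,d\Lambda_i.$$

For $\mathcal F=\mathcal W$, this gives

$$V_\Lambda=\|k\|_r^2+\sum_i\Big(\|g_i\|_s^2+\int w_i^2d\Lambda_i\Big)=\mathcal E(k)=K_\Lambda(t,t).$$

Lemma A1 yields the upper bound.

The function $f=k/K_\Lambda(t,t)^{1/2}$ has $\mathcal E(f)=1$. Hence $f\in\mathcal W$, and by (A3) its divergence from the zero mean is at most $1/2$. Le Cam's two-point bound [25] gives $\mathcal R_t(\mathcal W)\gtrsim f(t)^2=K_\Lambda(t,t)$. □

**Proof of Theorem 2.** (i) For $k\ge1$, put

$$h_k=2^{-k}t,\qquad a_{ik}=\min\{h_k\lambda_i(t-h_k),h_k^{-2\beta}\},\qquad I_k=\sum_ia_{ik},\qquad v_k=v(t-h_k,h_k).$$

Comparing $v_k$ with the integrand of (2) on $[h_k/2,h_k]$ and on $[h_k,2h_k]$ shows that $\sum_kv_k\asymp R(t)$.

*Upper bound.* Let $J_k=[t-2h_k,t-h_k)$. Let $P_kf\in\mathcal P$ be the $L_2(J_k)$ projection of $f$, regarded as a polynomial on the whole line, and put $P_0=0$. Write

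$$(P_kf-P_{k-1}f)(t)=\int\ell_kf.$$

The function $\ell_k$ is supported on $J_{k-1}\cup J_k$, with $J_0$ empty, and $|\ell_k|\lesssim1/h_k$ by scaling. For $k\ge2$, it annihilates $\mathcal P$ and is supported in $[t-4h_k,t]$. Applying (F3) on $[0,t]$, and bounding the term $k=1$ by the supremum norm, gives

$$\sum_kh_k^{-2\beta}\Big(\int\ell_kg\Big)^2\lesssim\|g\|_s^2. \tag{A4}$$

Let $k_*$ be the first $k$ with $I_k<h_k^{-2\alpha}$. It exists because $I_k\to0$. Take

$$w_i=\frac1{p_i}\sum_{k<k_*}\frac{a_{ik}}{I_k}\,\ell_k,$$

omitting the terms with $a_{ik}=0$. Then $\sum_i\int w_if\,d\Lambda_i=P_{k_*-1}f(t)$. By (F1) and (F2), the first term of $V_\Lambda$ is $\lesssim h_{k_*}^{2\alpha}$. When $k_*=1$, this uses $t\ge t_0$.

For $\|g\|_s\le1$, the Cauchy–Schwarz inequality and (A4) give

$$\Big(\int w_ig\,d\Lambda_i\Big)^2\lesssim\sum_{k<k_*}\frac{a_{ik}^2h_k^{2\beta}}{I_k^2}\le\sum_{k<k_*}\frac{a_{ik}}{I_k^2}.$$

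Each point lies in the support of at most two $\ell_k$, and $p_i\ge\lambda_i(t-h_k)$ on the support of $\ell_k$. Hence

$$\int w_i^2d\Lambda_i\lesssim\sum_{k<k_*}\frac{a_{ik}^2}{I_k^2h_k\lambda_i(t-h_k)}\le\sum_{k<k_*}\frac{a_{ik}}{I_k^2}.$$

Summing over $i$ gives

$$V_\Lambda\lesssim h_{k_*}^{2\alpha}+\sum_{k<k_*}I_k^{-1}\le2\sum_kv_k.$$

Lemma A1 now gives the upper bound.

*Lower bound.* Let $\phi$ be smooth and supported in $[-1,1]$, with $\phi(0)=1$. Put $\phi_k(x)=\phi((x-t)/h_k)$. For $l\ge k$, Plancherel's formula bounds the $H^q(\mathbb R)$ inner product of $\phi_k$ and $\phi_l$ in absolute value by a constant times

$$h_lh_k^{-2q}=2^{-(l-k)(q+1/2)}(h_kh_l)^{1/2-q}.$$

So the $\phi_k$ satisfy (A1). For $f=\sum_{k\le k_1}v_k\phi_k$, Lemma A2 gives

$$\mathcal E(f)\lesssim\sum_{k\le k_1}v_k^2(h_k^{-2\alpha}+I_k)=\sum_{k\le k_1}v_k=f(t).$$

Thus $K_\Lambda(t,t)\ge f(t)^2/\mathcal E(f)\gtrsim\sum_{k\le k_1}v_k$. Let $k_1\to\infty$ and apply Theorem 1. A fixed multiple of $\mathcal W$ lies in $\mathcal C$, so the same two-point argument applies to $\mathcal C$.

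(ii) For $t\ge1/4$, use the upper bound in (i). For $t<1/4$, repeat its proof with $h_k=2^{-k-2}$, with $J_k=(t+h_k,t+2h_k]\subset[0,1/2]$, and with $\lambda_i(1/2)$ in place of $\lambda_i(t-h_k)$. The resulting risk is $\lesssim\sum_kv(1/2,h_k)$, which is $\lesssim R(t')$ for every $t'\ge3/4$. Integrating over $t$ proves the upper bound.

For the lower bound, take finitely many wavelets from (F4). Consider the means $\sum\pm\theta_\nu\psi_\nu$ with $\theta_\nu^2=c\,v(x_\nu,h_\nu)$. For small $c$, they belong to $\mathcal C$. By (A3) and Lemma A2, changing one sign gives a divergence $\lesssim\theta_\nu^2I_\nu\le c$. Assouad's lemma [25] and orthogonality yield $\mathcal R(\mathcal C)\gtrsim\sum h_\nu\theta_\nu^2$. Lemma A3 completes the proof. □

**Proof of Theorems 3 and 4.** Steps 1–6 prove the level and power statements, and Step 7 proves the lower bound. We write $\preceq$ for the order of quadratic forms and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

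*Step 1: conditional errors.* Given the times, $\hat\Delta_1$ and $\hat\Delta_2$ are independent, and their means are within $\hat\eta^{1/2}$ of $\Delta$. By (8), conditionally,

$$|ET_n-\|\Delta\|^2|\le2\|\Delta\|\hat\eta^{1/2}+\hat\eta,\qquad\mathrm{Var}\,T_n\le\hat\eta^2+\hat\eta(\|\Delta\|+\hat\eta^{1/2})^2.$$

Under $H_0$, we have $ET_n^2\le3\hat\eta^2$, which proves the level statements. By Chebyshev's inequality, the conditional type II error is at most $\delta/2$ once $\|\Delta\|^2/\hat\eta$ exceeds a constant depending on $\delta$.

It remains to exhibit a pair of cost $\lesssim\eta$ with probability at least $1-\delta/2$. This pair may depend on the intensities, since it serves only to bound $\hat\eta$. The zero estimators have bounded cost, so we may assume that $\eta$ is smaller than any fixed constant. Steps 2–5 concern one sample, with its own $\eta$.

*Step 2: a basis that avoids the endpoint.* We modify the piecewise polynomial basis of [26]. Take $J_k$ and $P_k$ from the preceding proof with $t=1$. Let $L_k=[1-2^{1-k},1]$, whose left half is $J_k$. For $Q=L_k$, put

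$$D_Qf=(P_kf-P_{k-1}f)\mathbf 1_Q.$$

Every other dyadic $Q$ lies in some $J_k$. For such a $Q$, let $D_Q$ be the orthogonal projection onto the functions that are supported on $Q$, polynomial of degree at most $d$ on each half of $Q$, and orthogonal to $\mathcal P$.

Choose an orthonormal basis $\{e_\nu\}$ of the $(d+1)$-dimensional range of each $D_Q$, and write $D_Qf=\sum_\nu(\int\ell_\nu f)e_\nu$. Below, $Q$ denotes the interval attached to $\nu$. This system has four properties.

(a) We have $|e_\nu|+|\ell_\nu|\lesssim|Q|^{-1/2}$. The function $\ell_\nu$ is supported on $Q$, or on $J_{k-1}\cup J_k$ if $Q=L_k$. In particular, it vanishes to the right of $b_Q$.

(b) We have $\int\ell_\nu e_{\nu'}=\mathbf 1\{\nu=\nu'\}$. Indeed, the functions attached to the $L_k$ are polynomials on each $J_l$, while the others are annihilated by every $P_l$. Moreover, $D_{L_l}(P\mathbf 1_{L_k})$ equals $P\mathbf 1_{L_k}$ if $l=k$ and zero otherwise, for $P\in\mathcal P$.

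(c) We have $\|\sum c_\nu e_\nu\|^2+\|\sum c_\nu\ell_\nu\|^2\lesssim\sum c_\nu^2$. The functions not attached to any $L_k$ are orthonormal. For the others, the supports of the $\ell_\nu$ have bounded overlap, and the $e_\nu$ attached to $L_k$ and $L_l$ have inner products $O(2^{-|k-l|/2})$.

(d) We have $\sum_\nu|Q|^{-2s}(\int\ell_\nu g)^2\lesssim\|g\|_s^2$. This follows from (F3), because $\ell_\nu$ annihilates $\mathcal P$ and is supported in the parent of $Q$, unless $Q=[0,1]$.

*Step 3: the resolution and the split.* Put

$$a_{iQ}=\min\{|Q|\lambda_i(b_Q),|Q|^{-2\beta}\},\qquad I_Q=\sum_ia_{iQ},\qquad h_0=\eta^{1/(2\alpha)}.$$

Call $Q$ good if $|Q|\ge h_0$ and $\eta I_Q^2\ge|Q|^{1-2\alpha}$. Let $\mathcal T$ consist of the good intervals all of whose ancestors are good. Then $\#\mathcal T\le2/h_0$. Let $h(x)$ be the length of the largest dyadic interval that contains $x$ and is not in $\mathcal T$.

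For good $Q$, we have $u(b_Q,|Q|)\ge|Q|/(2\eta I_Q^2)$. For any other $Q$, either $|Q|^{2\alpha}<\eta$ or $u(b_Q,|Q|)\ge|Q|^{2\alpha}/2$. Since $\bar u=\eta$, Lemma A3 gives

$$\sum_{Q\in\mathcal T}\frac{|Q|^2}{I_Q^2}\lesssim\eta^2,\qquad\int_0^1h(x)^{2\alpha}dx\lesssim\eta. \tag{A5}$$

For $Q\in\mathcal T$, we also have

$$I_Q^{-1}\le\eta^{1/2}|Q|^{\alpha-1/2},\qquad a_{iQ}/I_Q\le\eta^{1/2}|Q|^{1/2-\alpha}\le h_0^{1/2}. \tag{A6}$$

The second bound uses $2\beta\le2\alpha-1$, that is, $\alpha\ge s$.

Assign the subjects to two groups by fair coins. By Hoeffding's inequality and (A6), the probability that some group receives less than $I_Q/4$, for some $Q\in\mathcal T$, is at most $4h_0^{-1}\exp(-h_0^{-1/2}/8)$. This is less than $1$ for small $\eta$. We may therefore fix a split in which both groups receive at least $I_Q/4$ for every $Q\in\mathcal T$.

Consider one group. From now on, $i$ ranges over this group, and $\nu$ over the indices attached to $\mathcal T$. Put $\pi_{iQ}=a_{iQ}/\sum_{i'}a_{i'Q}\le4a_{iQ}/I_Q$. Define

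$$z_i(x)=\Big(\frac{\pi_{iQ}\ell_\nu(x)}{p_i(x)}\Big)_\nu,\qquad A_if=\int z_if\,dN_i,\qquad A=\sum_iA_i,\qquad\Phi c=\sum_\nu c_\nu e_\nu,$$

with $0/0=0$. Then $\bar Af:=EAf=(\int\ell_\nu f)_\nu$. By (b) and (c), $\bar A\Phi=\mathrm{Id}$ and $\Phi$ is bounded.

Put $f^\perp=f-\Phi\bar Af$, so that $\bar Af^\perp=0$. The sum defining $\Phi\bar Af(x)$ telescopes. Its value is the polynomial projection of $f$ on the largest interval containing $x$ that is not in $\mathcal T$, or $P_{k-1}f(x)$ if that interval is $L_k$. By (F2),

$$|f^\perp(x)|\lesssim h(x)^a|f|_a,\qquad0<a\le d. \tag{A7}$$

*Step 4: the covariance.* Define the diagonal matrices

$$\Omega_i=\mathrm{diag}(\pi_{iQ}|Q|/I_Q),\qquad\Omega=\sum_i\Omega_i=\mathrm{diag}(|Q|/I_Q).$$

By (A5), $\|\Omega\|_{HS}\lesssim\eta$. By (A6) and $\#\mathcal T\le2/h_0$,

$$\mathrm{tr}\,\Omega_i\lesssim h_0^{1/2}\,\mathrm{tr}\,\Omega\lesssim\|\Omega\|_{HS}\lesssim\eta. \tag{A8}$$

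Write $Q\sim x$ if $Q\in\mathcal T$ and $x$ lies in the support of some $\ell_\nu$ attached to $Q$. Each $x$ is related to a bounded number of intervals of each length. Using (a), $\pi_{iQ}/\lambda_i(b_Q)\le4|Q|/I_Q$ and (A6), we obtain

$$\sum_i|z_i(x)|^2p_i(x)\lesssim\sum_{Q\sim x}I_Q^{-1}\lesssim\eta^{1/2},\qquad\max_i|z_i(x)|^2\lesssim\sum_{Q\sim x}\frac{|Q|}{I_Q^2}. \tag{A9}$$

Multiplying these bounds, integrating, and using (A5) gives

$$\sum_i\int|z_i|^4d\Lambda_i\lesssim\eta^2. \tag{A10}$$

Regard $A_i$ as an operator on $\mathbb H^s$. Put $\bar A_i=EA_i$, $Z_i=A_i-\bar A_i$ and $G_i=\int z_iz_i'\,d\Lambda_i$. We claim that

$$G_i\preceq C\Omega_i,\qquad\bar A_i\bar A_i^*\preceq C\Omega_i,\qquad EZ_iZ_i^*\preceq C\Omega_i. \tag{A11}$$

On the set $\{1/\lambda_i>y\}$, only the $\ell_\nu$ with $1/\lambda_i(b_Q)>y$ can be nonzero. Integrating over $y$ as in Lemma A2, and using (c), gives

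$$c'G_ic\lesssim\sum_\nu c_\nu^2\pi_{iQ}^2/\lambda_i(b_Q)\le4c'\Omega_ic.$$

For $\|g\|_s\le1$, property (d) gives

$$(c'\bar A_ig)^2\lesssim\sum_\nu c_\nu^2\pi_{iQ}^2|Q|^{2s}\le4c'\Omega_ic.$$

The third claim follows from the first, (A2) and the boundedness of $K_s$.

The covariance bound for the vector $AY:=\sum_{i,j}z_i(t_{ij})Y_{ij}$ is

$$\Gamma=\sum_iA_iA_i^*+\Gamma_0\preceq C\Omega+2\sum_iZ_iZ_i^*+\Gamma_0,\qquad\Gamma_0=\sum_i\int z_iz_i'\,dN_i.$$

Hence $E\Gamma\preceq C\Omega$. By (A2), (A10) and (A11), $E\|\Gamma_0\|_{HS}^2\lesssim\eta^2$.

The operator $\sum_iZ_iZ_i^*$ has the same norm as the block matrix $(Z_i^*Z_{i'})_{i,i'}$. Therefore,

$$\Big\|\sum_iZ_iZ_i^*\Big\|_{op}\le\max_i\|Z_i\|_{HS}^2+\Big(\sum_{i\ne i'}\|Z_i^*Z_{i'}\|_{HS}^2\Big)^{1/2}.$$

By independence and (A11), the last sum has expectation $\lesssim\sum_{i,i'}\mathrm{tr}(\Omega_i\Omega_{i'})\lesssim\eta^2$.

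To bound the maximum, write $Z_i=\sum_jZ_{ij}$. The $Z_{ij}$ are the independent centered versions of $z_i(t_{ij})\otimes K_s(t_{ij},\cdot)$, which is zero for a missed visit. Expanding the square gives

$$\mathrm{Var}\|Z_i\|_{HS}^2\le\sum_jE\|Z_{ij}\|_{HS}^4+2\Big\|\sum_j\mathrm{Cov}\,Z_{ij}\Big\|_{HS}^2\lesssim\int|z_i|^4d\Lambda_i+\|G_i\|_{HS}^2.$$

Here, we bounded the squared norm of the covariance by $\iint\{z_i(x)'z_i(y)\}^2K_s(x,y)^2\,d\Lambda_i(x)\,d\Lambda_i(y)$. By (A10) and (A11), these variances sum to $O(\eta^2)$. By (A8) and (A11), $E\|Z_i\|_{HS}^2\lesssim\eta$ for every $i$. Thus $E\max_i\|Z_i\|_{HS}^2\lesssim\eta$. We have proved

$$E\Gamma\preceq C\Omega,\qquad E\|\Gamma\|_{op}\lesssim\eta. \tag{A12}$$

*Step 5: the bias.* Let $B=A\Phi$, so that $EB=\mathrm{Id}$. By (A2) and (A9),

$$E\|B-\mathrm{Id}\|_{HS}^2\lesssim\eta^{1/2}\#\mathcal T\lesssim h_0^{\alpha-1}.$$

Since $\alpha>1$ and $\eta$ is small, the event $\|B-\mathrm{Id}\|_{HS}\le1/2$ has probability as close to $1$ as we need. On this event, define $\tilde\mu=\Phi B^{-1}AY$. Its conditional bias is $\Phi B^{-1}A\mu^\perp-\mu^\perp$. By (A5) and (A7), $\sup_{\mathcal C}\|\mu^\perp\|^2\lesssim\eta$.

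Put $q=(\alpha+1)/2<\alpha$, and let $\{f_l\}$ be an orthonormal basis of $\mathbb H^q$. By (F1) and (A7),

$$\sum_lf_l^\perp(x)^2=\sup_{\|f\|_q\le1}f^\perp(x)^2\lesssim h(x)^\alpha.$$

The class $\mathcal C$ is bounded in $\mathbb H^q$, and $EAf_l^\perp=0$. So (A2), (A9) and (A5) give

$$E\sup_{\mu\in\mathcal C}|A\mu^\perp|^2\lesssim\sum_lE|Af_l^\perp|^2\lesssim\eta^{1/2}\int_0^1h(x)^\alpha dx\lesssim\eta. \tag{A13}$$

*Step 6: the cost.* On the event of Step 5, $\|B^{-1}-\mathrm{Id}\|_{HS}\le1$. The covariance bound of $\tilde\mu$ therefore satisfies

$$\tilde\Gamma=\Phi B^{-1}\Gamma(B^{-1})'\Phi^*\preceq2\Phi\Gamma\Phi^*+\Xi,$$

where $\Xi\succeq0$ and $\mathrm{tr}\,\Xi\lesssim\|\Gamma\|_{op}$. In particular, $\|\tilde\Gamma\|_{op}\lesssim\|\Gamma\|_{op}$. For two disjoint groups $a$ and $b$, from the same sample or different samples,

$$\mathrm{tr}(\tilde\Gamma_a\tilde\Gamma_b)\lesssim\mathrm{tr}(\Phi_a\Gamma_a\Phi_a^*\Phi_b\Gamma_b\Phi_b^*)+\|\Gamma_a\|_{op}\|\Gamma_b\|_{op}.$$

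By independence and (A12), the first term on the right has expectation $\lesssim\|\Omega_a\|_{HS}\|\Omega_b\|_{HS}\lesssim\eta^2$. In this step, $\Gamma_a$ and $\Omega_a$ denote the matrices $\Gamma$ and $\Omega$ of group $a$.

For Theorem 3, let $\hat\Delta_k$ be the difference of the estimators $\tilde\mu$ from the $k$th groups of the two samples. For Theorem 4, let $\hat\Delta_k=(\mathrm{Id}-\Pi)\tilde\mu$ for the $k$th group. The bounds of this step remain valid with $(\mathrm{Id}-\Pi)\Phi$ in place of $\Phi$. Markov's inequality, (A12) and (A13) now show that (8) is $\lesssim\eta$ with probability at least $1-\delta/2$. Together with Step 1, this proves the power statements.

*Step 7: the lower bound.* For Theorem 3, we perturb only the sample with the larger $\eta_k$ and give the other sample mean zero. For Theorem 4, note that the wavelets in (F4) are orthogonal to $\mathcal P$. In both cases, it suffices to compare $\mu=0$ with the mixture

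$$\mu=\sum_\nu\xi_\nu\theta_\nu\psi_\nu,\qquad\theta_\nu^2=c\,u(x_\nu,h_\nu),$$

where the $\xi_\nu$ are independent fair signs. By Lemma A3, we can choose finitely many wavelets with $\|\mu\|^2=\sum h_\nu\theta_\nu^2\asymp c\eta$. For small $c$, all these means lie in $\mathcal C$. With $I_\nu=I(x_\nu,h_\nu)$, the definition of $u$ gives

$$\sum_\nu\theta_\nu^4I_\nu^2\le\frac c\eta\sum_\nu h_\nu\theta_\nu^2\lesssim c^2,\qquad\theta_\nu^2I_\nu\le c\,\eta^{-1/2}h_\nu^{\alpha+1/2}. \tag{A14}$$

Let $G$ be the matrix of the quadratic form $y\mapsto\sum_i\|\sum_\nu y_\nu\theta_\nu\psi_\nu\|_{N_i}^2$. Put $\zeta_i=(\theta_\nu\psi_\nu\mathbf 1\{\nu\in\mathcal U_i\})_\nu$ and $\Theta=\mathrm{diag}(\theta_\nu^2I_\nu)$. Inserting the functions $g_i$ of Lemma A2 in (6) shows that

$$0\preceq G\preceq C\Theta+G_0,\qquad G_0=\sum_i\int\zeta_i\zeta_i'\,dN_i,\qquad EG_0\preceq C\Theta.$$

If $h_{\nu'}\le h_\nu$, then $\int\psi_\nu^2\psi_{\nu'}^2d\Lambda_i\lesssim h_{\nu'}\lambda_i(x_\nu)$. Also, $\sum_{i:\nu\in\mathcal U_i}\lambda_i(x_\nu)\le I_\nu/h_\nu$. Each $\psi_{\nu'}$ overlaps a bounded number of wavelets at each equal or coarser scale. Therefore, by (A14),

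$$\sum_i\int|\zeta_i|^4d\Lambda_i\lesssim\sum_{\nu'}h_{\nu'}\theta_{\nu'}^2\sum_{h\text{ dyadic}}c\,\eta^{-1/2}h^{\alpha-1/2}\lesssim c^2.$$

Together with (A2) and (A14), this gives $E\|G\|_{HS}^2\lesssim c^2$.

Given the times, the chi-square divergence of the mixture from the null satisfies $1+\chi^2=E\exp(\xi'G\tilde\xi)$, where $\tilde\xi$ is an independent copy of $\xi$. Since $\cosh y\le e^{y^2/2}$, replacing each sign vector in turn by a standard normal vector can only increase this expectation. If $\|G\|_{HS}\le1/2$, it follows that

$$1+\chi^2\le\det(\mathrm{Id}-G^2)^{-1/2}\le1+\|G\|_{HS}^2.$$

Hence the conditional total variation distance is always at most $2\|G\|_{HS}$. Averaging over the times bounds the total variation distance by a constant times $c$. Choose $c$ so that this bound is at most $\delta$. □

**Proof of Corollary 1.** Put $y=1-x$ and $n_y=\lfloor nS(1-y)\rfloor$. We use the relation $\{a+\min(b,c)\}^{-1}\asymp\min(a^{-1},b^{-1})+\min(a^{-1},c^{-1})$. Integrating over $h\in(0,y)$ in Theorem 2 (ii) gives

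$$\mathcal R(\mathcal C)\asymp\int_0^1\Big[\min\{y^{2\alpha},(mn_y)^{-\frac{2\alpha}{2\alpha+1}}\}+\min\{y^{2\alpha},y^{2\beta}/n_y\}\Big]dy. \tag{A15}$$

Since $\alpha\ge\beta$, replacing $n_y$ by $nS(1-y)$ changes $I$ by at most $h^{-2\alpha}$. The floor can therefore be ignored in the estimation formulas.

(i) The first term in (A15) is at most the second plus $m^{-2\alpha/(2\alpha+1)}$, so it is harmless for large $m$. After the floor is removed, $n$ times the integral of the second term increases to the integral in (10), by monotone convergence. This proves both directions.

(ii) Formula (2) gives

$$R(1)\asymp\int_0^1\big[\min\{h^{2\alpha},(nm)^{-1}h^{-1-\gamma}\}+\min\{h^{2\alpha},n^{-1}h^{2\beta-\gamma}\}\big]\frac{dh}h.$$

Split each minimum, here and in (A15), at the point where its two entries agree. Integrating the powers gives the first two rates.

For (7), the region $ny^\gamma<1$ contributes $O(n^{-(2\alpha+1)/\gamma})=O(e_{n,m})$, and elsewhere $n_y\asymp ny^\gamma$. Up to this term and constant factors, the right side of (7) is $F_1(\eta)+F_2(\eta)$, where

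$$F_1=\int_0^1\min\{y^{2\alpha},(\eta n^2m^2y^{2\gamma})^{-\frac{2\alpha}{2\alpha+1}}\}dy,\qquad F_2=\int_0^1\min\Big\{y^{2\alpha},\frac{y^{4\beta+1-2\gamma}}{\eta n^2}\Big\}dy.$$

Both functions are nonincreasing. Hence $\eta$ is comparable to the sum of their fixed points, up to an additive $O(e_{n,m})$ in the upper bound.

The fixed point of $F_1$ is of order $(nm)^{-4\alpha/(4\alpha+1)}$ if $\gamma<(2\alpha+1)/(4\alpha)$, and of order $(nm)^{-(2\alpha+1)/(2\alpha+1+\gamma)}$ otherwise. The fixed point of $F_2$ is of order $n^{-1}$ if $\gamma<2\beta+1$, and of order $n^{-(2\alpha+1)/(2\alpha-2\beta+\gamma)}$ otherwise. In each case, the stated order is the larger of the two candidates. Adding them gives the third rate. □

## References

1. Ramsay, J.O.; Silverman, B.W. *Functional Data Analysis*; Springer: New York, NY, USA, 2005.
2. Cai, T.T.; Yuan, M. Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Ann. Stat.* **2011**, *39*, 2330–2355.
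3. Zhang, X.; Wang, J.-L. From sparse to dense functional data and beyond. *Ann. Stat.* **2016**, *44*, 2281–2321.
4. Zhang, X.; Wang, J.-L. Optimal weighting schemes for longitudinal and functional data. *Stat. Probab. Lett.* **2018**, *138*, 165–170.
5. Gupta, N.; Sriperumbudur, B.K. Minimax optimal estimation of mean and covariance functions with spectral regularization. *arXiv* **2026**, arXiv:2603.18311.
6. Patilea, V.; Saidi, M. Optimal estimation and goodness-of-fit testing of the mean for sparse longitudinal functional data. *arXiv* **2026**, arXiv:2609.19889.
7. Mostafaiy, B.; Dawood, M.A. Robust global testing for mean functions in sparse and dense functional and longitudinal data. *arXiv* **2026**, arXiv:2610.38307.
8. Lin, X.; Carroll, R.J. Nonparametric function estimation for clustered data when the predictor is measured without/with error. *J. Am. Stat. Assoc.* **2000**, *95*, 520–534.
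9. Wang, N. Marginal nonparametric kernel regression accounting for within-subject correlation. *Biometrika* **2003**, *90*, 43–52.
10. Xiong, M.; Yuan, A.; Fang, H.-B.; Wu, C.O.; Tan, M.T. Estimation and hypothesis test for mean curve with functional data by reproducing kernel Hilbert space methods, with applications in biostatistics. *Mathematics* **2022**, *10*, 4549.
11. Gaïffas, S. Convergence rates for pointwise curve estimation with a degenerate design. *Math. Methods Stat.* **2005**, *14*, 1–27.
12. Schmidt-Hieber, J.; Zamolodtchikov, P. Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli* **2024**, *30*, 1845–1877.
13. Balakrishnan, S.; Wasserman, L. Hypothesis testing for densities and high-dimensional multinomials: Sharp local minimax rates. *Ann. Stat.* **2019**, *47*, 1893–1927.
14. Kraus, D. Components and completion of partially observed functional data. *J. R. Stat. Soc. Ser. B* **2015**, *77*, 777–801.
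15. Diggle, P.; Farewell, D.; Henderson, R. Analysis of longitudinal data with drop-out: Objectives, assumptions and a proposal. *J. R. Stat. Soc. Ser. C* **2007**, *56*, 499–550.
16. Liebl, D.; Rameseder, S. Partially observed functional data: The case of systematically missing parts. *Comput. Stat. Data Anal.* **2019**, *131*, 104–115.
17. Aue, A.; Hörmann, S.; Ofner, M. Inference for sparsely sampled Gauss–Markov processes under outcome-dependent dropout. *arXiv* **2026**, arXiv:2609.23617.
18. Brumback, B.A.; Rice, J.A. Smoothing spline models for the analysis of nested and crossed samples of curves. *J. Am. Stat. Assoc.* **1998**, *93*, 961–976.
19. Li, K.-C. Minimaxity of the method of regularization on stochastic processes. *Ann. Stat.* **1982**, *10*, 937–942.
20. Donoho, D.L. Statistical estimation and optimal recovery. *Ann. Stat.* **1994**, *22*, 238–270.
21. Giles, M.B. Multilevel Monte Carlo path simulation. *Oper. Res.* **2008**, *56*, 607–617.
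22. Ingster, Y.I.; Suslina, I.A. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*; Springer: New York, NY, USA, 2003.
23. DeVore, R.A.; Lorentz, G.G. *Constructive Approximation*; Springer: Berlin, Germany, 1993.
24. Meyer, Y. *Wavelets and Operators*; Cambridge University Press: Cambridge, UK, 1992.
25. Tsybakov, A.B. *Introduction to Nonparametric Estimation*; Springer: New York, NY, USA, 2009.
26. Alpert, B.K. A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* **1993**, *24*, 246–262.
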